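# THE SHARP HIGH-CONFIDENCE RATE OF ADAM: A HEAVY-TAILED SEPARATION FROM MUON THAT SURVIVES FULL TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under conditional $p$-moment noise, $p\in(1,2]$, momentum Muon reaches average gradient norm $O(T^{-a}\log(1/\delta))$ with probability $1-\delta$, where $a=(p-1)/(3p-2)$. A recent separation theorem shows that Adam with fixed $\beta_2$ and $\epsilon$ has worst-case error at least of order $\min\{1,T^{-a}\delta^{-q}\}$ for every $q<a/(2p)$. We determine Adam's rate in that setting. With the best learning rate and first-moment parameter, it is
$$\Theta\big(T^{-\frac{p-1}{2p}}\delta^{-\frac1{2p}}\big)$$
in every dimension $d\ge2$, provided $\delta\ge T^{-(p-1)}\log^{2p}(eT)$. The confidence exponent is more than four times the earlier one, and for $p<2$ the two optimizers also separate in time. We then let Adam tune $\beta_2$ and $\epsilon$ as well. For $d\ge\max\{2,T^{1/p}\}$, its rate is
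$$\min\Big\{1,\ T^{-\frac{p-1}{2p}}\delta^{-\frac1{2p}},\ (\sqrt d/T)^{\frac{p-1}{2p-1}}\Big\},$$
up to absolute constants and a power of $\log(1/\delta)$ in the last entry. In high dimension, no choice of the four hyperparameters removes the separation.

## 1 INTRODUCTION

Muon (Jordan et al., 2024) and Adam (Kingma & Ba, 2014) both damp unusually large stochastic gradients. Whether they do so equally well is a question about the upper tail of the optimization error. We measure this error by
$$\mathcal G_T=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|.$$

Anonymous (2026) compares the methods when the noise has only a conditional $p$-th moment. Muon satisfies $\mathcal G_T\lesssim T^{-a}\log(e/\delta)$ with probability $1-\delta$. For Adam with fixed second-moment parameter and offset, every learning rate and first-moment parameter admits a two-dimensional instance on which
$$\mathbb P\big\{\mathcal G_T\ge c\min\{1,T^{-a}\delta^{-q}\}\big\}>\delta,\qquad 0<q<\frac a{2p}.\tag{1}$$
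No upper bound for Adam accompanies (1), so the size of the separation is undetermined. The result also leaves open whether Adam catches up once its other two hyperparameters are tuned. We address both questions.

| Method | $p=2$ | $p=3/2$ |
|---|---|---|
| Muon, known upper bound | $T^{-1/4}\log(1/\delta)$ | $T^{-1/5}\log(1/\delta)$ |
| Adam, lower bound (1) | $T^{-1/4}\delta^{-q}$, $q<1/16$ | $T^{-1/5}\delta^{-q}$, $q<1/15$ |
| Adam, matching bounds proved here | $T^{-1/4}\delta^{-1/4}$ | $T^{-1/6}\delta^{-1/3}$ |

**Contributions.**

1. In the setting of (1), we prove a stronger two-dimensional lower bound and a matching dimension-free upper bound. For $\delta=T^{-u}$, Adam's best guarantee vanishes if $u<p-1$ and stays bounded away from zero if $u>p-1$.
2. We extend the separation to Adam with all of $\gamma,\beta_1,\beta_2,\epsilon$ chosen using $p,T,\delta$ and $d$. The constant in this lower bound is absolute.
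3. We quantify how much full tuning gains in each dimension $d\ge\max\{2,T^{1/p}\}$. For $p<2$ and fixed confidence, $T^{1/p}$ is the sharp order of the dimension at which the gain disappears.

## 2 PROBLEM SETUP

We identify a matrix variable with a vector in $\mathbb R^d$, so $\|\cdot\|$ is the Frobenius norm. The initial point $x_1$ is deterministic and $x_t$ is $\mathscr F_{t-1}$-measurable. The oracle returns an $\mathscr F_t$-measurable vector $G_t=g_t+\xi_t$, where $g_t=\nabla f(x_t)$.

### 2.1 Adam

We study the same recursion as Anonymous (2026), which has constant parameters and no bias correction. Starting from $m_0=0$ and $v_0=\nu\mathbf 1$, it acts coordinatewise by
$$m_t=\beta_1m_{t-1}+hG_t,\qquad v_t=\beta_2v_{t-1}+h_2G_t^2,\qquad x_{t+1}=x_t-\frac{\gamma\,m_t}{\sqrt{v_t}+\epsilon}.$$
Here $h=1-\beta_1$ and $h_2=1-\beta_2$. We use the convention $0^0=1$.

### 2.2 Technical assumptions

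**Assumption 1 (Initial gap).** $f(x_1)-\inf f\le1$.

**Assumption 2 (Smoothness).** $\nabla f$ is $1$-Lipschitz on $\mathbb R^d$.

**Assumption 3 (Conditional $p$-moment noise).** For a fixed $p\in(1,2]$, $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^p\mid\mathscr F_{t-1}]\le1$.

Let $\mathcal P_d$ be the class of instances satisfying these assumptions.

**Batch size.** We use one sample per step. A fixed batch size $B$ changes only constants. A batch average still satisfies Assumption 3, so the upper bounds persist. For the lower bounds, replace $f(x)$ by $B^{-2}f(Bx)$ and divide the noise by $B$. Then put $B$ times this reduced noise on one batch member and keep the others exact. The resulting run is a rescaled run on the original instance with parameters $(B\gamma,B\epsilon,B^2\nu)$.

### 2.3 Stationarity and comparison protocol

We consider two families of tunings.

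- In the **fixed family**, $\beta_2\in(0,1)$, $\epsilon>0$ and $\nu\ge0$ are given, while $\gamma>0$ and $\beta_1\in[0,1)$ are free. This is the setting of (1).
- In the **fully tuned family**, the initialization is the usual $\nu=0$, and $\gamma,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$ are all free.

The risk of a family is
$$\mathfrak R=\inf\big\{s:\text{ some tuning satisfies }\mathbb P\{\mathcal G_T>s\}\le\delta\text{ on every instance in }\mathcal P_d\big\}.$$
We write $\mathfrak R_{\rm fix}$ and $\mathfrak R_{\rm all}$ for the two risks. Throughout, $T\ge1$, $0<\delta\le1/16$, and
$$a=\frac{p-1}{3p-2},\quad b=\frac{p-1}{2p-1},\quad \lambda=\log\frac2\delta,\quad M=\Big(\frac T\delta\Big)^{1/p},\quad z=\frac MT.$$
Thus $\sqrt z=T^{-(p-1)/(2p)}\delta^{-1/(2p)}$. Constants $c,C>0$ depend only on $(\beta_2,\epsilon,\nu)$ for the fixed family and are absolute for the fully tuned family.

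## 3 MAIN RESULTS

### 3.1 Two ways for an impulse to pass through Adam

Assumption 3 permits one impulse of order $M$ with probability $\delta$. Adam can fail to damp it for two reasons.

**Unequal memories.** If $\beta_2$ is fixed, the second moment forgets the impulse in $O(\log M)$ steps. Small bias requires a much longer first-moment memory, so most of the impulse still reaches the iterate.

**Spreading across coordinates.** Tuning $\beta_2$ and $\epsilon$ lets Adam clip each coordinate. To detect a gradient of size $\rho$, however, it must pass spikes of height $\rho^{-1/(p-1)}$. It therefore also passes a dense impulse of norm $\sqrt d\,\rho^{-1/(p-1)}$.

### 3.2 High-probability guarantees for Adam

**Theorem 1 (Fixed second-moment parameter).** For every $d\ge1$,
$$\mathfrak R_{\rm fix}\le C\min\{1,\sqrt z\}.$$
When $z\le1$, the bound is attained by $\beta_1=1-1/M$ and $\gamma=\epsilon/(4M)$.

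**Theorem 2 (Full tuning).** For every $d\ge1$,
$$\mathfrak R_{\rm all}\le C\min\left\{1,\ \sqrt z,\ \Big(\frac{d^{1-p/2}}T\Big)^{a}+\Big(\frac{\lambda\sqrt d}T\Big)^{b}\right\}.$$

### 3.3 Lower bounds under tuning

Every instance below is chosen before sampling. Its oracle is defined at all query points, so Muon can be run on the same instance.

**Theorem 3 (Two-dimensional lower bound).** For every tuning in the fixed family, some instance in $\mathcal P_2$ satisfies
$$\mathbb P\left\{\mathcal G_T\ge c\min\Big\{\sqrt z,\ \frac{\log(e+z)}{\log(e+M)}\Big\}\right\}>\delta.\tag{2}$$

This implies (1) for all $T$ and $\delta$, with a constant depending also on $p$. First, $\sqrt z\ge T^{-a}\delta^{-q}$. If $M\ge T^{3/2}$, the logarithmic ratio is at least $1/3$. Otherwise it is at least $1/\log(e+T^{3/2})$, whereas $T^{-a}\delta^{-q}\le T^{-a}M^{a/2}\le T^{-a/4}$.

**Theorem 4 (Lower bound for all hyperparameters).** Let $d\ge\max\{2,T^{1/p}\}$. For every tuning in the fully tuned family, some instance in $\mathcal P_d$ satisfies
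$$\mathbb P\Big\{\mathcal G_T\ge c\min\big\{1,\ \sqrt z,\ (\sqrt d/T)^b\big\}\Big\}>\delta.$$

**Corollary 1 (Sharp rates).** Let $d\ge2$.

1. If $\delta\ge T^{-(p-1)}\log^{2p}(eT)$, then $\mathfrak R_{\rm fix}\asymp\sqrt z$. If $\delta\le T^{-(p-1)-u}$ with $u>0$, then $\mathfrak R_{\rm fix}\asymp1$, with constants depending also on $u$.
2. If $d\ge T^{1/p}$, then
$$c\min\{1,\sqrt z,(\sqrt d/T)^b\}\le\mathfrak R_{\rm all}\le C\min\{1,\sqrt z,(\lambda\sqrt d/T)^b\}.$$
3. If $d\ge\min\{T^2,\ T^{1/p}\delta^{-1/(pb)}\}$, then $\mathfrak R_{\rm all}\asymp\min\{1,\sqrt z\}$.

*Proof.* For part 1, pad the instance of Theorem 3 with unused coordinates. Since $\log(e+M)\le\log(e+z)+\log T$, the ratio in (2) is always at least $1/\log(eT)$. It is at least $u/(u+p)$ when $z\ge T^{u/p}$.

For part 2, $(d^{1-p/2}/T)^a$ and $(\sqrt d/T)^b$ both equal $T^{-(p-1)/(2p)}$ at $d=T^{1/p}$. The latter grows faster in $d$, because $(2-p)(2p-1)\le3p-2$.

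The condition in part 3 is equivalent to $(\sqrt d/T)^b\ge\min\{1,\sqrt z\}$. □

For fixed $\delta$ and $p<2$, part 2 gives $\mathfrak R_{\rm all}\asymp T^{-(p-1)/(2p)}$ whenever $d\ge T^{1/p}$. Theorem 2 gives a strictly smaller order when $d=o(T^{1/p})$. The order of this dimension threshold is therefore sharp.

**Comparison with Muon.** Regard the variable as a $1\times d$ matrix. Corollary 1 of Anonymous (2026) treats exact-polar Nesterov Muon with momentum $1-T^{-p/(3p-2)}$ and stepsize $T^{-(2p-1)/(3p-2)}$. On every instance in $\mathcal P_d$, it gives $\mathcal G_T\le C_pT^{-a}\log(e/\delta)$ with probability at least $1-\delta$, where $C_p$ depends only on $p$.

Wherever our Corollary 1 gives the rate $\sqrt z$, the best Adam tuning therefore loses to Muon by a factor of order at least
$$T^{\frac{(p-1)(2-p)}{2p(3p-2)}}\cdot\frac{\delta^{-1/(2p)}}{\log(e/\delta)}.$$
The factor obtained from (1) is $\delta^{-q}/\log(e/\delta)$. We use the Muon theorem only for this comparison.

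## 4 PROOF SKETCH

Complete proofs are in Appendices A and B.

### 4.1 Upper bounds

**Step 1 (Weighted descent).** For Theorem 1, the whole sequence of momentum noises is a single martingale sum in $\mathbb R^{dT}$. One $p$-moment inequality bounds its energy without logarithmic loss. For Theorem 2, the update is a smooth coordinatewise clipping, to which an exponential supermartingale applies.

**Step 2 (Removing the denominator).** With fixed $\beta_2$, the average denominator is controlled by the average of $\|G_t\|$. With tuned $\beta_2$, a logarithmic potential bounds the time spent at large denominators.

### 4.2 Lower bounds

Let $\rho$ be the target error and $\Lambda=\rho^2T$.

**Step 1 (Long memory).** An oscillating objective forces error $c/\sqrt{1+hT}$. Its amplitude grows over time and its half-waves are symmetric. When $\nu=0$, these two features make $c$ independent of every hyperparameter. We may then assume $h\gtrsim1/\Lambda$.

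**Step 2 (One effective stepsize).** We hide a small gradient in rare spikes of height $A=\rho^{-1/(p-1)}$. If one spike moves a coordinate by $\eta A$, leaving a gentle ramp requires $\eta\gtrsim1/\Lambda$.

**Step 3 (A dense impulse).** The same spike, applied to about $(\Lambda/A)^2$ coordinates at once, lifts the iterate onto a terrace of height of order $\eta\Lambda$. Descending from the terrace takes the rest of the run. The impulse is available when $\Lambda\lesssim\min\{M,A\sqrt d\}$, which gives Theorem 4. With fixed $\beta_2$, unequal memories take the place of the extra coordinates.

## 5 RELATED WORK

**The Muon–Adam separation.** The closest work is Anonymous (2026). Its Lemma C.8 already contains the lower bound $\min\{1,\sqrt z\}$ for bounded learning rates and an intermediate range of $\beta_1$. That bound is weakened when the cases are assembled, and much of our Theorem 3 can be extracted from that appendix. We adapt its impulse and bank, asymmetric noise, constant-magnitude oracle, oscillating gradients, tent interpolation and logarithmic potential. The main new ingredients are the matching upper bounds, the hyperparameter-uniform oscillation lemma, and the comparison of sparse spikes with a dense impulse.

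**Adam under heavy tails.** Failure under asymmetric noise goes back to Reddi et al. (2018). Chezhegov et al. (2025) study poor confidence dependence of unclipped norm-based variants. Jin et al. (2026) obtain sharp expected squared-gradient rates for $\beta_2=1-1/T$.

Kim & Fan (2026) prove a $T^{-(p-1)/(2p)}$ lower bound in growing dimension for all predictable shared hyperparameters, a larger class than ours. Their criterion is the expected $\ell_1$ gradient norm under coordinatewise assumptions. The Euclidean gradient norm along their hard trajectory has order $T^{-(p-1)/p}$, so it gives no separation in the present criterion. Our proof of Theorem 2 uses the same relation between $\epsilon$ and $\beta_2$ as their upper bound.

**SGD, clipping and normalization.** Fatkhullin et al. (2025) establish the complexity $\varepsilon^{-2p/(p-1)}$ for plain SGD, with a factor $\delta^{-1/(p-1)}$ in their lower bound. Solving $\sqrt z=\varepsilon$ gives exactly these powers. Clipped SGD (Nguyen et al., 2023) and minibatch normalized SGD (Hübler et al., 2025) attain the exponent $a$ with logarithmic confidence dependence. Our exponential-moment argument follows the clipped-SGD approach. Hiding a gradient in rare observations is standard in oracle lower bounds (Zhang et al., 2020; Arjevani et al., 2023).

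## 6 CONCLUSION

With a fixed second-moment parameter and offset, optimally tuned Adam has rate $T^{-(p-1)/(2p)}\delta^{-1/(2p)}$, already in two dimensions. Tuning all four hyperparameters gives the same rate in high dimension.

Three gaps remain. The fixed-family bounds differ by at most $\log(eT)$ near $\delta=T^{-(p-1)}$. The fully tuned bounds differ by at most $\lambda^b$ in their dimension-dependent branch. For $d<T^{1/p}$, we prove only the upper bound for full tuning. Bias correction and parameter schedules are not covered.

## A PROOFS OF THE UPPER BOUNDS

Symbols introduced within a proof are local to it. In this appendix we normalize $\inf f=0$, so smoothness gives $\|\nabla f\|^2\le2f$.

We use the vector von Bahr–Esseen inequality: martingale differences $Y_s$ in a Euclidean space satisfy
$$\mathbb E\Big\|\sum_sY_s\Big\|^p\le2\sum_s\mathbb E\|Y_s\|^p.\tag{A.1}$$
It follows by iterating $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p$; see Fatkhullin et al. (2025, Eq. (3)).

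### A.1 Fixed second-moment parameter

*Proof of Theorem 1.* If $z>1$, take $\beta_1=0$ and $\gamma=\sqrt{h_2/d}/T$. Each step has length at most $1/T$, so $\mathcal G_T\le\sqrt2+1$. From now on let $z\le1$, $h=1/M$ and $\gamma=\epsilon h/4$.

**Descent.** Put $\Delta_t=x_{t+1}-x_t$, $e_t=m_t-g_t$ and $n_t=h\sum_{s\le t}\beta_1^{t-s}\xi_s$. Unrolling the momentum gives
$$e_t=-\beta_1^tg_1+n_t+\sum_{s=2}^t\beta_1^{t-s+1}(g_{s-1}-g_s).$$
Smoothness and Young's convolution inequality imply
$$\sum_{t\le T}\|e_t\|^2\le3\Big(\frac2h+\sum_{t\le T}\|n_t\|^2+\frac1{h^2}\sum_{t\le T}\|\Delta_t\|^2\Big).$$
Let $\|y\|_t^2=\gamma\sum_iy_i^2/(\epsilon+\sqrt{v_{t,i}})$. The weights in this norm are at most $h/4$, so $\|m_t\|_t^2\ge(4/h)\|\Delta_t\|^2$. The descent inequality reads
$$2f(x_{t+1})\le2f(x_t)-\|g_t\|_t^2-\|m_t\|_t^2+\|e_t\|_t^2+\|\Delta_t\|^2.$$
After summation, the coefficient of $\sum_t\|\Delta_t\|^2$ is $3/(4h)+1-4/h<0$. Hence, on every path,
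$$\sum_t\|g_t\|_t^2\le\frac72+\frac{3h}4\sum_t\|n_t\|^2.\tag{A.2}$$

**Noise.** The vector $(n_1,\dots,n_T)\in\mathbb R^{dT}$ is a sum of martingale differences, the $s$-th of which has norm at most $\sqrt h\|\xi_s\|$. By (A.1) and Markov's inequality, $\sum_t\|n_t\|^2\le16hM^2$ outside an event of probability at most $2T/(4M)^p\le\delta/2$.

Apply (A.1) also to $\|\xi_t\|-\mathbb E[\|\xi_t\|\mid\mathscr F_{t-1}]$, whose $L^p$ norm is at most $2$. It gives $\sum_t\|\xi_t\|\le T+8M\le9T$ outside an event of probability at most $\delta/2$. When both bounds hold, the right side of (A.2) is at most $16$.

**Denominator.** The largest denominator at time $t$ satisfies
$$\bar D_t\le\epsilon+\sqrt\nu+\sum_{s\le t}\beta_2^{(t-s)/2}\|G_s\|.$$
Thus $\sum_t\bar D_t\le CT(1+\mathcal G_T)$. By Cauchy–Schwarz,
$$(T\mathcal G_T)^2\le\gamma^{-1}\sum_t\|g_t\|_t^2\sum_t\bar D_t\le CMT(1+\mathcal G_T).$$
So $\mathcal G_T^2\le Cz(1+\mathcal G_T)$, and $z\le1$ gives $\mathcal G_T\le C\sqrt z$. □

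### A.2 Full tuning

*Proof of Theorem 2.* Theorem 1 with $(\beta_2,\epsilon,\nu)=(1/2,1,0)$ supplies the first two entries of the minimum. Let $\rho$ be the third entry, and assume $\rho\le1$. Set
$$A=\rho^{-1/(p-1)},\qquad S=A\sqrt d,\qquad \eta=\frac1{400\rho^2T},$$
and choose $\beta_1=0$, $h_2=A^{-p}$, $\epsilon=A\sqrt{h_2}$ and $\gamma=\eta\epsilon$. The definition of $\rho$ gives
$$\lambda S\le\rho^2T,\qquad S^{2-p}\le\rho^4T,\qquad S^{1-p}\le\rho.\tag{A.3}$$

**One step.** The update is $x_{t+1}=x_t-\eta V_t$, where
$$V_{t,i}=\frac{G_{t,i}}{1+\sqrt{q_{t,i}^2+G_{t,i}^2/A^2}},\qquad q_{t,i}=\frac{\sqrt{\beta_2v_{t-1,i}}}\epsilon.$$
Define the predictable quantities $w_{t,i}=1/(1+q_{t,i})$ and $Q_t=\sum_iw_{t,i}g_{t,i}^2$. The formula for $V_t$ shows that
$$|V_{t,i}|\le\min\{w_{t,i}|G_{t,i}|,A\},\qquad |V_{t,i}-w_{t,i}G_{t,i}|\le w_{t,i}|G_{t,i}|\min\{1,\|G_t\|/A\}.$$

Let $\tau$ be the first $t$ with $f(x_t)>3$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$. On the predictable event $\{t<\tau\}$, we have $\|g_t\|\le3$ and $\mathbb E_t\|G_t\|^p\le16$. We also have $\|V_t\|\le\min\{\|G_t\|,S\}$ and $|\langle g_t,V_t\rangle|\le\min\{\sqrt{Q_t}\|G_t\|,3S\}$. Therefore
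$$\mathbb E_t\langle g_t,V_t\rangle\ge Q_t-16\rho\sqrt{Q_t},\qquad \mathbb E_t\|V_t\|^2\le16S^{2-p},\qquad \mathbb E_t\langle g_t,V_t\rangle^2\le48Q_t^{p/2}S^{2-p}.$$

Put $Z_t=-\eta\langle g_t,V_t\rangle+\eta^2\|V_t\|^2/2$, so that $f(x_{t+1})\le f(x_t)+Z_t$. By (A.3), $\lambda|Z_t|\le1$ and
$$\mathbb E_tZ_t+\lambda\mathbb E_tZ_t^2\le\eta\Big(-Q_t+16\rho\sqrt{Q_t}+\tfrac14\rho Q_t^{p/2}+16\rho^2\Big)\le-\frac\eta2Q_t+\frac1T.$$
The last step uses $16\rho\sqrt Q\le Q/4+256\rho^2$ and $\rho Q^{p/2}\le\rho^{2-p}Q^{p/2}\le Q+\rho^2$.

**Descent.** Since $e^y\le1+y+y^2$ for $|y|\le1$, the process
$$\exp\Big\{\lambda\sum_{s\le t,\ s<\tau}\big(Z_s+\eta Q_s/2-1/T\big)\Big\}$$
is a supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$ all the sums in the exponent are at most $1$. On this event,
$$f(x_{t+1})+\frac\eta2\sum_{s\le t}Q_s\le3\qquad(t\le T,\ t<\tau).$$
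It follows that $\tau>T$ and $\sum_tQ_t\le2400\rho^2T$.

**Denominator.** Let $R_t=(1+\epsilon^{-2}\sum_iv_{t,i})^{1/2}$. Then $R_0=1$ and
$$R_t^2=R_{t-1}^2-h_2(R_{t-1}^2-1)+\|G_t\|^2/A^2.$$
For $x\ge1$ and $y\ge0$, we have $\sqrt{x^2+y^2}\le x+\min\{y,y^2\}\le x+y^p$. Together with concavity of the square root, this gives $\mathbb E_tR_t\le(1-h_2/2)R_{t-1}+17h_2$ on $\{t<\tau\}$. With $\pi_t=\rho R_{t-1}/(1+\rho R_{t-1})$, we obtain
$$\mathbb E_t[1+\rho R_t]\le(1+\rho R_{t-1})\exp(-h_2\pi_t/2+17h_2\rho).$$
Hence $(1+\rho R_t)\exp\{\sum_{s\le t}(h_2\pi_s/2-17h_2\rho)\}$, stopped at $\tau-1$, is a supermartingale with initial value at most $2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{t\le T,\ t<\tau}\pi_t\le34\rho T+4\lambda A^p\le38\rho T.$$
Here we used $A^p=A/\rho$ and (A.3).

For $t<\tau$, we have $\|g_t\|^2\le2Q_tR_{t-1}$ and $\|g_t\|\le3$. Consequently,
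$$\|g_t\|\le Q_t/\rho+\min\{3,\rho R_{t-1}\}\le Q_t/\rho+4\pi_t.$$
Summing on the intersection of the two events gives $\mathcal G_T\le C\rho$. □

## B PROOFS OF THE LOWER BOUNDS

All runs start at $x_1=0$. We repeatedly use the concavity bound
$$1-\beta_2^s\ge\frac st(1-\beta_2^t),\qquad1\le s\le t.\tag{B.1}$$

### B.1 Ramps, terraces and impulses

Let $y$ be the last coordinate and $0<r\le1/4$. For $E>0$, let $\chi_E$ vanish on $(-\infty,0]$ and satisfy $\chi_E'(s)=\min\{1,2s/E\}$ for $s\ge0$.

**The ramp.** The function $f=\chi_1(1+ry)$ satisfies Assumptions 1 and 2. We have $0\le\partial_yf\le r$, and $\partial_yf=r$ when $y\ge-1/(2r)$.

**The terrace.** Fix $\ell\ge3$ and a unit vector $w$ orthogonal to the $y$-axis. Define $\Phi$ by $\Phi(0)=0$, with $\Phi'(s)=\min\{s,\ell-s\}/(2\ell)$ on $[0,\ell]$ and $\Phi'=0$ elsewhere. Then $\Phi(\ell)=\ell/8$. Put
$$f(x)=\chi_{\ell/8}\big(\Phi(\langle w,x\rangle)+ry\big).$$
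Its initial gap is zero. Its gradient has Lipschitz constant at most $\frac{16}\ell(\frac1{16}+r^2)+\frac1{2\ell}\le1$.

The derivative along $w$ lies in $[0,1/4]$ and vanishes unless $0<\langle w,x\rangle<\ell$. Moreover, $0\le\partial_yf\le r$, and
$$\partial_yf=r\quad\text{if }\langle w,x\rangle\ge\ell\text{ and }|y|\le\frac\ell{16r}.\tag{B.2}$$

**The impulse.** Let $T\ge8$. At each time $t\le\lceil T/4\rceil$, until the first nonzero draw, add noise $Sw$ or $-Sw$ with probability $16\delta/T$ each. This noise is conditionally centered, and its conditional $L^p$ norm is at most $32S/M$. The event $\mathcal E$ that $-Sw$ is drawn satisfies
$$\mathbb P(\mathcal E)\ge\tfrac12(1-e^{-8\delta})\ge3\delta.$$

We always take $w$ with equal positive entries on its support and add no other noise there. These coordinates then remain equal, and they stay at zero until the impulse.

If they reach $\langle w,x\rangle\ge\ell$ with negative momentum, their gradients vanish. The momentum then stays nonpositive, so they never return. In particular, such a crossing within $T/8$ updates of the impulse ensures $\langle w,x_t\rangle\ge\ell$ for all $t>T/2$.

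**Averaging.** Suppose $\mathbb P\{\|g_t\|\ge r\}\ge3/4$ for each $t\in(T/2,T]$. Markov's inequality, applied to the number of exceptional times, gives
$$\mathbb P\{\mathcal G_T\ge r/4\}\ge1/2.\tag{B.3}$$
The same implication holds conditionally on $\mathcal E$.

### B.2 Deterministic objectives for long memory

**Lemma B.1 (Uniform long-memory bound).** For every tuning in either family, some scalar instance with exact gradients satisfies $\mathcal G_T\ge c/\sqrt{1+hT}$.

*Proof.* Fix $r\in(0,1]$. No constant below depends on $r$. We prescribe the values $\zeta_t=-f'(x_t)\in[-r,r]$ and run Adam on them. Write
$$u_t=-m_t,\qquad \eta_t=\frac\gamma{\epsilon+\sqrt{v_t}},\qquad \Delta_t=x_{t+1}-x_t=\eta_tu_t.$$
We will arrange that $u_t>0$, that $T^{-1}\sum_{t\le T}|\zeta_t|\ge cr$, and that for all $t<T$,
$$|\zeta_{t+1}-\zeta_t|\le\frac{\Delta_t}8,\qquad\sum_{s\le t}\Big(\zeta_s\Delta_s-\frac{\Delta_s^2}{16}\Big)\le Cr^2(1+hT).\tag{B.4}$$

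**Step 1 (Interpolation).** These properties suffice. For $0\le s\le\Delta_t$, let $f'(x_t+s)$ be the linear interpolant between $-\zeta_t$ and $-\zeta_{t+1}$, plus $\frac12\min\{s,\Delta_t-s\}$. Outside $[x_1,x_T]$, continue with $f''=1$. Then $f'$ is $1$-Lipschitz and reproduces the prescribed run.

The added tent has integral at least $s^2/8$ over $[0,s]$. Hence
$$f(x_t+s)-f(x_t)\ge-\zeta_ts+s^2/16\ge-4r^2.$$
Each outer continuation lowers $f$ by at most $r^2/2$. By (B.4), the initial gap is at most $Cr^2(1+hT)$. Taking $r=c/\sqrt{1+hT}$ then proves the lemma.

**Step 2 (The time scale).** Set $\kappa=1+\sqrt\nu/\epsilon$ and
$$\bar v_t=v_t-\beta_2^t\nu,\qquad\bar\eta_t=\frac\gamma{\epsilon+\sqrt{\bar v_t}},\qquad\eta=\frac\gamma{\epsilon+r\sqrt{1-\beta_2^{2T}}}.$$
For $t\le2T$,
$$\eta\le\bar\eta_t\le\kappa\eta_t,\qquad0\le\bar\eta_t-\eta_t\le(\kappa-1)\beta_2^{t/2}\bar\eta_t.\tag{B.5}$$
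Let $n$ be the least positive integer with $\eta hn^2\ge800\kappa^2$.

If $n\le7$, take $\zeta_t\equiv r$. Then $\Delta_t\ge\eta hr/\kappa\ge16r$, which gives (B.4). If $n\ge8$, minimality gives $\eta hn^2\le C$.

Suppose that $n\ge8$ and $n>\min\{T,1/h\}/20$. Again take $\zeta_t\equiv r$. By (B.1), $\eta_t\le\eta\sqrt{2T/t}$. Also $u_t\le rh\min\{T,1/h\}$. Therefore
$$\sum_{t\le T}r\Delta_t\le3r^2\eta hT\min\{T,1/h\}\le Cr^2\max\{1,hT\}.$$
It remains to treat $8\le n\le\min\{T,1/h\}/20$.

**Step 3 (Growing half-waves).** Let $N=\lceil T/(2n)\rceil+1$. Then $N\ge11$ and $T+2n\le2nN\le2T$. Put
$$r_k=\frac{r(k+1)}N,\qquad\mu_k=hnr_k,\qquad\psi_j=1-\frac{j^2}{n^2},\qquad\Psi=\sum_{|j|\le n}\psi_j=\frac{4n^2-1}{3n}\in\Big[n,\frac{4n}3\Big].$$
For $0\le k<N$, block $k$ consists of the positive times $2nk+j$ with $-n<j\le n$. On this block prescribe
$$\zeta_{2nk+j}=s_kr_k\psi_j.$$
Take $s_0=1$. For $k\ge1$, write $U_k=u_{2nk-n}$, and take $s_k=1$ if $U_k\le2\mu_k$ and $s_k=-1$ otherwise. Blocks $1,\dots,N-3$ lie in $[1,T]$, so $\sum_{t\le T}|\zeta_t|\ge crT$.

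We have $\beta_1^{2n}\ge0.9$. For $t\le n$, the mean of $\psi_1,\dots,\psi_t$ is at least $(\Psi-1)/(2n)\ge0.6$. Hence $hr_0t/2\le u_t\le hr_0t$ on block $0$, and $\mu_1/4\le U_1\le4\mu_1$.

Assume that $\mu_k/4\le U_k\le4\mu_k$ for some $k\ge1$.

- If $s_k=1$, then $0.9U_k\le u_t\le10\mu_k/3$ on block $k$, and $U_{k+1}\ge0.9\mu_k$.
- If $s_k=-1$, then $(1.8-4/3)\mu_k\le u_t\le4\mu_k$ on block $k$.

Since $\mu_k\le\mu_{k+1}\le1.5\mu_k$, the assumption passes to $k+1$. Thus
$$\mu_k/5\le u_t\le4\mu_k\qquad(k\ge1,\ |t-2nk|\le n).\tag{B.6}$$

The increment $|\zeta_{t+1}-\zeta_t|$ is at most $3r_0t/n^2$ for $t<n$. It is at most $2r_k/n$ for $k\ge1$ and $-n\le t-2nk<n$. In both cases it is at most $10u_t/(hn^2)$. Since $\eta_thn^2\ge800\kappa$, the first part of (B.4) follows. The same inequality and (B.6) give
$$\Delta_t^2/16\ge h\bar\eta_t\zeta_t^2\qquad\text{on every block }k\ge1.\tag{B.7}$$

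**Step 4 (Second moments).** We need three facts.

*Monotonicity.* Since $|\zeta_t|\le|\zeta_{t+2n}|$, we have $\bar v_t\le\bar v_{t+2n}$. Therefore $\theta_k=\Psi^{-1}\sum_j\psi_j\bar\eta_{2nk+j}$ is nonincreasing for $k\ge1$.

*Reflection.* For $t=2nk$ with $k\ge1$, and for $1\le j<n$,
$$\bar\eta_{t+j}\le\bar\eta_{t-j}.\tag{B.8}$$
To see this, let $q=r_k^2\psi_j^2$. The squared inputs are at least $q$ on $(t-j,t+j]$ and at most $q$ on $(t+j-2n,t-j]$. Hence
$$\bar v_{t+j}\ge\min\{\bar v_{t-j},q\},\qquad\bar v_{t-j}\le\max\{\bar v_{t+j-2n},q\}\le\max\{\bar v_{t+j},q\}.$$
If $\bar v_{t-j}>\bar v_{t+j}$, the first inequality forces $\bar v_{t+j}\ge q$. The second then gives a contradiction.

*Size.* If $t$ is the $i$-th time in block $k$, then
$$\bar v_t\ge c\,\zeta_t^2\,\frac in\,\frac{k+1}N\,(1-\beta_2^{2T}).\tag{B.9}$$
For $k=0$, this follows from $\bar v_t\ge\zeta_t^2(1-\beta_2^i)$ and (B.1). For $k\ge1$, let $0\le s<\lceil i/2\rceil$ and $0\le l<\lceil k/2\rceil$. Concavity of $\psi$ and $r_{k-l}\ge r_k/2$ give $|\zeta_{t-s-2nl}|\ge|\zeta_t|/4$. Keeping only these lags and applying (B.1) twice, we obtain
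$$\bar v_t\ge\frac{\zeta_t^2}{16}\,\frac{1-\beta_2^{\lceil i/2\rceil}}{1-\beta_2^{2n}}\big(1-\beta_2^{2n\lceil k/2\rceil}\big)\ge\frac{\zeta_t^2}{16}\,\frac i{4n}\,\frac{nk}{2T}(1-\beta_2^{2T}).$$
This proves (B.9).

Consequently $\bar\eta_t|\zeta_t|\le C\eta r\sqrt{n/i}\sqrt{N/(k+1)}$. Let $W_k$ be the sum of $\bar\eta_t|\zeta_t|$ over block $k$. Summing over $i$ and using $\eta hn^2\le C$ gives
$$\mu_kW_k\le Cr^2\sqrt{(k+1)/N}.\tag{B.10}$$
For $k\ge1$ we also have $W_k=\theta_kr_k\Psi$, so $\theta_k\mu_k^2/h\le\mu_kW_k$.

**Step 5 (Objective decrease).** In the sum in (B.4), replace each $\zeta_t\Delta_t$ by $\bar\eta_t\zeta_tu_t$. By (B.5) and (B.10), the total error is at most $Cr^2(\kappa-1)\sum_t\beta_2^{t/2}$. This is zero when $\nu=0$ and at most $Cr^2$ in the fixed family. Block $0$ and a final incomplete block contribute at most $Cr^2$, again by (B.10).

On a complete block $k\ge1$, summing $u_t-u_{t-1}=h\zeta_t-hu_{t-1}$ gives
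$$u_{2nk+j}=U_k+s_khr_k\Big(\frac\Psi2+O_j+\frac{\psi_j}2\Big)-\phi_j,\qquad0\le\phi_j\le8hn\mu_k.$$
Here $O_j=\sum_{-n<i\le j}\psi_i-\psi_j/2-\Psi/2$ is odd in $j$ and nonnegative for $j\ge0$.

Multiply by $\bar\eta_{2nk+j}\zeta_{2nk+j}$ and sum over the block. The $O_j$ terms have nonpositive sum by (B.8). The $\psi_j/2$ terms are absorbed by $\Delta_t^2/16$, by (B.7). The block therefore contributes at most
$$\frac{\theta_k}{2h}\big[(U_k+s_khr_k\Psi)^2-U_k^2\big]+8hn\mu_kW_k\le\frac{\theta_k}{2h}(U_{k+1}^2-U_k^2)+Chn\mu_kW_k,$$
where we used $U_k+s_khr_k\Psi=U_{k+1}+\phi_n$. The remainders sum to at most $ChnNr^2\le ChTr^2$.

Finally, use the monotonicity of $\theta_k$ and the bound $U_{k+1}\le4\mu_k$. Summing by parts twice gives, for $K<N$,
$$\begin{aligned}\sum_{k=1}^K\theta_k(U_{k+1}^2-U_k^2)&\le16\Big[\theta_K\mu_K^2+\sum_{1\le k<K}(\theta_k-\theta_{k+1})\mu_k^2\Big]\\&\le32\sum_{k=1}^K\frac{\theta_k\mu_k^2}{k+1}\le Chr^2\sum_{k=1}^{K}\frac1{\sqrt{(k+1)N}}\le Chr^2.\end{aligned}$$
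This proves (B.4). □

### B.3 Fixed second-moment parameter

The next lemma is a short variant of Lemma C.2 in Anonymous (2026).

**Lemma B.2 (Bias under short memory).** In the fixed family, if $h^2T\ge C$, some scalar instance satisfies $\mathbb P\{\mathcal G_T\ge ch\}\ge1/2$.

*Proof.* Use the ramp with slope $r$. Add independent noises $\xi_t$ equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Let $m_t^0$ and $D_t^0$ be the numerator and denominator generated by the noise alone, and put $\phi_t=m_t^0/D_t^0$.

The actual numerator and denominator each differ from these by at most $r$. Since $|m_t^0|\le1$, the actual ratio differs from $\phi_t$ by at most $r(\epsilon^{-1}+\epsilon^{-2})$.

For $i\le t$, condition on all noises except $\xi_i$. The conditional mean of $\xi_i/D_t^0$ is
$$\frac13\left(\frac1{D_t^0|_{\xi_i=1}}-\frac1{D_t^0|_{\xi_i=-1/2}}\right)\le0.$$
For $i=t$, the two second moments differ by $3h_2/4$ and are at most $\max\{\nu,1\}$. The conditional mean is then at most $-c_*$ for a constant $c_*>0$. Thus $\mathbb E\phi_t\le-c_*h$.

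Changing $\xi_i$ changes $m_{i+j}^0$ by at most $2h\beta_1^j$ and $D_{i+j}^0$ by at most $\beta_2^{j/2}$. It therefore changes $\sum_{t\le n}\phi_t$ by at most $C$. By the Efron–Stein inequality, this sum has variance at most $Cn$.

Choose $r=ch\le1/4$ with $r(\epsilon^{-1}+\epsilon^{-2})\le c_*h/2$. Chebyshev's inequality gives $\mathbb P\{x_{n+1}<0\}\le C/(h^2n)$. Once $h^2T$ is large, this is at most $1/4$ for all $n+1>T/2$. Now apply (B.3). □

*Proof of Theorem 3.* If $M>T^2$, replace $M$ by $T^2$ and $z$ by $T$. The minimum in (2) is then at least $1/2$, and the smaller impulse remains admissible. We may therefore assume $M\le T^2$.

Let $r$ be $c_1$ times the minimum in (2), and put $\Lambda=r^2T$. The constant $C_0\ge8$ is large and $c_1\le1/16$ is small. There are four cases.

1. If $h\Lambda\le C_0$, Lemma B.1 gives $\mathcal G_T\ge cr$.
2. If $h\Lambda>C_0$ and $h\ge r$, then $h^2T\ge\Lambda>C_0$, and Lemma B.2 applies.
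3. If $\gamma\Lambda\le\epsilon/2$, use the ramp with exact gradients. Then $|y_t|\le\gamma rT/\epsilon\le1/(2r)$, so $\mathcal G_T=r$.
4. Otherwise, $h\Lambda>C_0$, $h<r$ and $\gamma\Lambda>\epsilon/2$.

In the last case, use the terrace with $w=(1,0)$ and $\ell=16\gamma\Lambda/\epsilon>8$. The only noise is an impulse of size $S=M/32$. On every path, $|y_t|\le\gamma rT/\epsilon=\ell/(16r)$.

Let $j_0=\lceil2\log M/\log(1/\beta_2)\rceil\le C_1\log(e+M)$ and $J=j_0+\lceil1/h\rceil$. Since $T\ge hT>C_0$ and $M\le T^2$, a large $C_0$ ensures $J\le T/8$.

Take $c_1\le1/(4C_1)$. For $j<J$, we then have $\beta_1^j\ge e^{-2hj}\ge e^{-2}(e+z)^{-1/2}$. Consequently,
$$S\beta_1^j\ge\frac{T\min\{z,1\}}{64e^2}\ge W:=\frac\Lambda{500c_1^2},\qquad hW\ge\frac12.$$

On $\mathcal E$, the first momentum coordinate $j$ steps after the impulse is at most $-hW+1/4\le-hW/2$ for every $j<J$. For $j\ge j_0$, its second moment is at most $\nu+2$. These $J$ updates therefore move the coordinate by at least
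$$\frac{\gamma W}{2(\epsilon+\sqrt{\nu+2})},$$
which exceeds $\ell$ when $c_1$ is small. By (B.2), $\mathcal G_T\ge r/2$ on $\mathcal E$, and $\mathbb P(\mathcal E)>\delta$. □

### B.4 Uniform coverage of all hyperparameters

*Proof of Theorem 4.* It suffices to construct an instance whose noise has conditional $L^p$ norm at most $35$. Indeed, dividing the objective, the oracle and $\epsilon$ by $35$ leaves the iterates unchanged, and the fully tuned family is invariant under this scaling.

Put $\rho=\min\{1,\sqrt z,(\sqrt d/T)^b\}$, $A=\rho^{-1/(p-1)}$ and $\Lambda=\rho^2T$. The condition $d\ge T^{1/p}$ gives $\rho\ge T^{-(p-1)/(2p)}$. Hence
$$A\ge1,\qquad\max\{A^2,\sqrt T\}\le\Lambda\le\min\{T,M,A\sqrt d\}.\tag{B.11}$$
If $h\Lambda\le C_0$, Lemma B.1 gives the claim. Assume that $h\Lambda>C_0$, where $C_0$ is a large absolute constant.

**Step 1 (The effective stepsize).** Let $J$ be the least $j\ge0$ with $h\beta_1^j<1/\Lambda$. For large $C_0$,
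$$1\le J\le1+\frac{\log(h\Lambda)}h\le\frac T8,\qquad\beta_1^J\le\frac1{h\Lambda}\le\frac12.$$
Define $\omega_t=\epsilon+\sqrt{1-\beta_2^t}$, $\omega=\omega_T$ and $H=(1-\beta_2^T)/h_2\in[1,T]$. Put
$$Q_j=\omega+A\sqrt{h_2\beta_2^j},\qquad\eta=\gamma\sum_{0\le j<J}\frac{h\beta_1^j}{Q_j}.$$

The sum $\sum_{j<J}h\beta_1^j\sqrt{h_2\beta_2^j}$ is at most $\omega\sqrt h$, by Cauchy–Schwarz. It is also at most $\sqrt{h_2}\le\omega/\sqrt H$. A second use of Cauchy–Schwarz gives $1/4\le(\eta/\gamma)\sum_{j<J}h\beta_1^jQ_j$. Therefore
$$\frac\gamma\omega\le4\eta\big(1+A\min\{\sqrt h,H^{-1/2}\}\big).\tag{B.12}$$
Since $A^2\le\Lambda$, it follows that
$$\gamma\sum_{j\ge0}\frac{h\beta_1^j}{Q_j}\le\eta+\frac\gamma{\omega h\Lambda}\le\eta+4\eta\,\frac{1+\sqrt{h\Lambda}}{h\Lambda}\le9\eta.\tag{B.13}$$

**Step 2 (A slow coordinate).** Let $0<r\le\rho/4$, and let $f$ be any objective with $0\le\partial_yf\le r$. Draw independent variables $I_t\sim\mathrm{Bernoulli}(r/A)$ and fair signs $\varsigma_t$. In the $y$-coordinate, the oracle returns:

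- $\varsigma_t$, if $I_t=0$;
- $\pm A$ with probabilities $\frac12(1\pm\partial_yf(x_t)/r)$, if $I_t=1$.

This observation is conditionally unbiased. Its conditional $p$-th moment is at most $1+rA^{p-1}\le2$, so its noise has conditional $L^p$ norm at most $3$.

Its magnitude depends only on $I_t$. The denominators $D_t$ of this coordinate are thus functions of $(I_s)$ alone, and
$$y_t=-\sum_{s<t}W_{s,t}G_{s,y},\qquad W_{s,t}=\gamma\sum_{0\le j<t-s}\frac{h\beta_1^j}{D_{s+j}}.$$
We always have $D_{s+j}\ge\omega_s$, so $W_{s,t}\le\gamma/\omega_s$. If $I_s=1$, then (B.1) gives
$$D_{s+j}\ge\max\Big\{\omega_s,A\sqrt{h_2\beta_2^j}\Big\}\ge\tfrac12\sqrt{s/T}\,Q_j.$$
In that case (B.13) yields $W_{s,t}\le18\eta\sqrt{T/s}$.

On every path,
$$|y_t|\le Y_t:=A\sum_{s<t}I_sW_{s,t}+\Big|\sum_{s<t}(1-I_s)W_{s,t}\varsigma_s\Big|,$$
and $Y_t$ depends only on $(I,\varsigma)$. The first term has mean at most $36\eta rT$.

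For the second term, $\beta_2^s\le1/(1+h_2s)$ implies $(\omega/\omega_s)^2\le1+H/s$. Condition on $(I_s)$ and use (B.12). The second moment of this term is at most
$$\sum_{s\le T}\frac{\gamma^2}{\omega_s^2}\le32\eta^2\Big(1+\frac{A^2}H\Big)\big(T+H\log(eT)\big)\le C\eta^2\Lambda T.$$
The last inequality uses $1\le H\le T$, $A^2\le\Lambda$ and $\log(eT)\le2\sqrt T\le2\Lambda$.

Hence $\mathbb EY_t\le C_2\eta\Lambda/\rho$, for an absolute constant $C_2\ge1$ that does not depend on $r$. Fix $r=\rho/(256C_2)$. Markov's inequality gives
$$\mathbb P\Big\{Y_t\le\frac{\eta\Lambda}{64r}\Big\}\ge\frac34\qquad(t\le T).\tag{B.14}$$

**Step 3 (Small effective steps).** If $\eta\Lambda\le12$, use the ramp with this oracle. By (B.14), each $t$ has $\|g_t\|=r$ with probability at least $3/4$. The claim follows from (B.3).

**Step 4 (Large effective steps).** If $\eta\Lambda>12$, set
$$\ell=\frac{\eta\Lambda}4,\qquad k=\min\big\{d-1,\lfloor(\Lambda/A)^2\rfloor\big\},\qquad S=A\sqrt k.$$
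By (B.11) and $d\ge2$, we have $k\ge\frac12(\Lambda/A)^2$. Thus $\Lambda/2\le S\le\Lambda\le M$.

Let $w$ have entries $k^{-1/2}$ in the first $k$ coordinates and zero elsewhere. Use the terrace, the oracle of Step 2 in the $y$-coordinate, and an independent impulse of size $S$. The total noise has conditional $L^p$ norm at most $3+32=35$.

On $\mathcal E$, each of the first $k$ coordinates observes $-A$ at the impulse. Its later observations lie between $0$ and
$$\frac1{4\sqrt k}=\frac A{4S}\le\frac A{2\Lambda}\le1.$$
For $j<J$, its momentum $j$ steps after the impulse is therefore at most
$$-hA\beta_1^j+\frac A{2\Lambda}\le-\frac{hA\beta_1^j}2,$$
and its denominator is at most $Q_j$. These $J$ updates increase $\langle w,x\rangle$ by at least $\sqrt k\,\eta A/2\ge\ell$, whatever the $y$-coordinate does.

Thus, on $\mathcal E$, we have $\langle w,x_t\rangle\ge\ell$ for all $t>T/2$. The variable $Y_t$ is independent of $\mathcal E$, and $\eta\Lambda/(64r)=\ell/(16r)$. Combining (B.2), (B.14) and the conditional form of (B.3) gives
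$$\mathbb P\{\mathcal G_T\ge r/4\}\ge\tfrac12\mathbb P(\mathcal E)\ge\tfrac32\delta>\delta.$$
Since $r$ is an absolute multiple of $\rho$, the theorem follows. □
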